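# The Cost of Eliminating Quantifiers with Hilbert's epsilon: Equality, Extensionality, and Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hilbert–Bernays translation removes $n$ nested quantifiers at the price of doubly exponential length and $\varepsilon$-nesting depth $2^n-1$. We ask how much of this price any equivalent quantifier-free formula must pay. With equality and the $\varepsilon$-formula alone, a formula of length $L$ and quantifier depth $n$ has a translation of length $(cL)^{n+1}$ and depth $O(n^2)$. Exponential growth remains necessary: over a countable theory without finite models, $m$ epsilons can express at most $3\log_2(m+1)+4$ quantifier blocks. If the theory also has projections for pairs, this is optimal up to a constant factor, for each individual formula. With equality and extensional choice, however, linear length suffices on all structures with at least three elements.

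# 1 Overview

## 1.1 The Question

Example 4.6 of [Wirth, 2024] removes the quantifiers from $\exists w.\,\forall x.\,\exists y.\,\forall z.\,\mathsf P(w,x,y,z)$ and obtains 1805 $\varepsilon$-binders, nested 15 deep. This explosion is one of Wirth's reasons for replacing $\varepsilon$-terms with variables governed by *choice-conditions*. No other rewriting strategy helps, because the rewriting is confluent [Wirth, 2016].

The example measures one particular translation. We ask about all of them:

> *How long is the shortest quantifier-free formula that is equivalent to a given first-order formula, no matter how the epsilons choose?*

## 1.2 What Is New

1. **With equality, the double exponential is avoidable.** Length $(cL)^{n+1}$ and quadratic $\varepsilon$-depth suffice on all structures, without pairing or extensionality (Theorem 4.3).
2. **Epsilons pay exponentially for alternation.** Suppose that a formula needs exactly $a$ quantifier blocks over a countable theory without finite models. The least number $m$ of epsilons in a translation then satisfies $2^{(a-4)/3}\le m+1$. If the theory has projections for pairs, then also $m+1\le 2^{a+2}$ (Theorem 5.4). An exponential lower bound holds already over the natural numbers, with any computable functions at hand (Corollary 5.3).
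3. **Extensionality and sharing each remove this cost.** With equality and at least three elements, extensional choice gives linear length (Theorem 4.4). Choice-conditions give polynomial length for prenex sentences, even without equality (Proposition 4.5).

We know of no earlier general translation into the non-extensional calculus that is shorter than doubly exponential, and of no earlier lower bound that applies to all translations.

## 1.3 Organization

After an informal introduction (§ 2) and the definitions (§ 3), we present the upper bounds (§ 4) and the lower bounds (§ 5). We discuss them in § 6 and conclude in § 7. The appendix reviews the literature and contains all proofs except that of Theorem 5.1, which is the core of the main lower bound.

# 2 Introduction to the Cost of Quantifier Elimination

[Hilbert & Bernays, 1939] eliminate quantifiers by the equivalence

$$\exists x.\,A \quad\Leftrightarrow\quad A\{x\mapsto \varepsilon x.\,A\}$$

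and its dual. If $x$ has $k$ free occurrences in $A$, the right-hand side contains $k+1$ copies of $A$.

**Example 2.1 (Repeated Squaring)** Eliminate the quantifiers of $Q_1x_1.\ldots Q_nx_n.\,\mathsf P(x_1,\dots,x_n)$ from the inside out, and let $p_j$ count the occurrences of $\mathsf P$ after $j$ steps. Each remaining variable then occurs $p_j$ times, so $p_{j+1}=p_j(p_j+1)$. The sequence begins $1,2,6,42,1806$, and $p_n\ge 2^{2^{n-1}}$ for $n\ge1$.

To avoid the squaring, we need a version of $A$ in which $x$ is rare. The usual remedy, $\exists u.\,(u=x\wedge A\{x\mapsto u\})$, is circular, because it introduces a quantifier.

Instead we let an $\varepsilon$-term *return $x$ to report that it has found no witness*. Suppose that we already have a long formula $K$ saying that $G$ has a witness $u\neq x$. Consider

$$\varepsilon u.\,\bigl((u\neq x\wedge G)\ \vee\ (u=x\wedge\neg K\{x\mapsto u\})\bigr).$$

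Its scope always has a solution, and its value differs from $x$ exactly if $K$ holds. We learn nothing that $K$ did not tell us. But all occurrences of $x$ in $K$ have become bound, and only the simpler formula $G$ remains to be treated.

# 3 Formal Presentation of Syntax and Semantics

## 3.1 Basic Notions and Notation

We use classical logic with $\neg$, all binary connectives, $\exists$, $\varepsilon$ and, unless stated otherwise, equality. We read $\forall x.$ as $\neg\exists x.\neg$. Our variables are the ordinary ones, which Wirth calls atoms. Substitutions avoid capture.

A formula is *first-order* if it contains no $\varepsilon$. A *quantifier-free* formula may contain $\varepsilon$-terms. The *length* $|A|$ is the number of nodes in the syntax tree of $A$. The *quantifier depth* and the *$\varepsilon$-depth* are the maximal numbers of nested quantifiers and of nested epsilons. We write $X'$ for the Turing jump of $X\subseteq\mathbf N$ and $X^{(j)}$ for its $j$-th iterate.

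## 3.2 Matrices and Choices

The *parameters* of an $\varepsilon$-term are its maximal proper subterm occurrences none of whose free variables is bound within the term. Replacing them from left to right with distinct variables $z_1,\dots,z_k$ gives its *matrix* $h=\varepsilon y.\,B_h$, taken up to renaming. We write the term as $h(t_1,\dots,t_k)$, where the $t_i$ are the parameters. The *weight* $w(h)$ is the number of epsilons in $h$.

In this notation, a quantifier-free formula becomes an $\varepsilon$-free formula with matrices as additional function symbols. As each $z_i$ occurs only once, the number of its epsilons is the sum of the weights of these symbol occurrences. In particular:

$$\text{the weights of the matrix occurrences in } B_h \text{ sum to } w(h)-1. \tag{W}$$

**Definition 3.1 (Choice)** A *choice* on a structure interprets each matrix $h$ by a function such that $B_h\Rightarrow B_h\{y\mapsto h(\bar z)\}$ holds for all values of $\bar z$ and $y$. It is *extensional* if the value of every term $\varepsilon y.\,A$ depends only on the set of solutions of $A$.

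By (W), choices can be constructed by recursion on weight. Substitution does not change matrices, so the substitution lemma holds, and so does every instance of the $\varepsilon$-formula $A\{y\mapsto t\}\Rightarrow A\{y\mapsto\varepsilon y.\,A\}$. This is the intensional semantics of [Zach, 2017, § 3.3]. The extensional choices are those that also satisfy Leisenring's axiom (E2); cf. [Wirth, 2024, § 8.4].

**Definition 3.2 (Translation)** Let $A$ be a first-order formula and $\mathrm K$ a class of structures. A *translation of $A$ over* $\mathrm K$ is a quantifier-free formula $F$, with free variables among those of $A$, such that $F\Leftrightarrow A$ holds in every structure of $\mathrm K$, under every choice and every valuation. For an *extensional translation*, we require this only under extensional choices. If $\mathrm K$ is not mentioned, it is the class of all structures.

Every translation is an extensional translation. Note that we ask for an equivalence transformation, as in Wirth's Example 4.6. This is more than preservation of validity.

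## 3.3 Choice-Conditions

**Definition 3.3 ([Linear] Choice-Condition)** A *choice-condition* is a list of new function symbols $f_1,\dots,f_r$ with *bodies* $B_i(\bar z,y)$. The bodies are free of quantifiers and epsilons, and $B_i$ may contain $f_j$ only for $j<i$.

A *solution* in a structure interprets the $f_i$ such that each $B_i\Rightarrow B_i\{y\mapsto f_i(\bar z)\}$ holds for all values of $\bar z$ and $y$.

The choice-condition is *linear* if each body contains at most one occurrence of a new symbol in total.

This is the finite first-order case of Wirth's notion, in which one writes $C(f_i)=\lambda\bar z.\,\varepsilon y.\,B_i$.

# 4 Short Translations

## 4.1 With Equality and the $\varepsilon$-Formula Alone

For distinct variables $x,u$ and formulas $G,K$, with $u$ not free in $K$, set

$$\mathsf E_x(u,G,K)\ :=\ \Bigl(x\neq\varepsilon u.\,\bigl((u\neq x\wedge G)\vee(u=x\wedge\neg K\{x\mapsto u\})\bigr)\Bigr).$$

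Apart from those in $G$, this formula has just three free occurrences of $x$.

**Lemma 4.1 (Reporting Failure)** *Under every choice and valuation that satisfy $K\Leftrightarrow\exists u.\,(u\neq x\wedge G)$, the formula $\mathsf E_x(u,G,K)$ has the truth value of $K$.*

The value of $x$ is now reserved for reporting failure, although it may be the only witness. Therefore we code each element by two elements different from $x$, using

$$\mathsf{sel}_x(a,b)\ :=\ \varepsilon u.\,\bigl((a=b\wedge u=x)\vee(a\neq b\wedge u=a)\bigr).$$

This term denotes $x$ if $a=b$, and $a$ otherwise.

**Definition 4.2** Let $A$ be a first-order formula whose bound variables are distinct from each other and from its free variables. By recursion on the subformulas $B$ of $A$, we define first $B^\circ$ and then the formulas $\langle B\rangle^x_\sigma$. Here $x$ is not bound in $B$, and the substitution $\sigma$ maps some variables, different from $x$ and not bound in $B$, to terms $\mathsf{sel}_x(a,b)$.

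For atomic $B$, let $B^\circ:=B$ and $\langle B\rangle^x_\sigma:=B\sigma$. Both operations commute with the connectives. For a quantifier, take fresh variables $a,b$ and set

$$\begin{aligned}
(\exists y.\,B)^\circ&:=\langle B\rangle^y_\emptyset\,\{y\mapsto\varepsilon y.\,B^\circ\},\\
\langle\exists y.\,B\rangle^x_\sigma&:=\mathsf E_x\bigl(a,\ \mathsf E_x(b,\ \langle B\rangle^x_{\sigma'},\ K_2),\ K_1\bigr),
\end{aligned}$$

where

$$\begin{aligned}
\sigma'&:=\sigma\cup\{y\mapsto\mathsf{sel}_x(a,b)\},\\
K_1&:=(\exists y.\,B)^\circ\sigma,\\
K_2&:=\bigl(B^\circ\{y\mapsto x\}\vee B^\circ\{y\mapsto a\}\bigr)\sigma .
\end{aligned}$$

Thus $B^\circ$ is the translation, and $\langle B\rangle^x_\emptyset$ is a version of it in which $x$ is rare. Both are correct if there are at least three elements. A case distinction covers the smaller structures.

**Theorem 4.3 (Avoiding the Double Exponential)** *There is a constant $c$ such that every first-order formula of length $L$ and quantifier depth $n$ has a translation, using equality, of length at most $(cL)^{n+1}$ and $\varepsilon$-depth at most $n(n+1)+3$.*

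For the formulas of Example 2.1, the length is $2^{O(n\log n)}$.

## 4.2 With Extensionality

An extensional $\varepsilon$ returns the same value on every failure. The formulas $K_1$ and $K_2$ are then superfluous.

**Theorem 4.4 (Linear Translation)** *Every first-order formula of length $L$ and quantifier depth $n$ has extensional translations, using equality,*

1. *of length $O(L)$ over the structures with at least three elements, and*
2. *of length $O(2^nL)$ over all structures.*

## 4.3 With Choice-Conditions

Example 4.11 of [Wirth, 2024] gives two representations by choice-conditions. Written out for $n$ quantifiers, the first has terms of exponential length and the second has $2^n-1$ entries. An intermediate amount of sharing gives polynomial length.

**Proposition 4.5 (Polynomial Choice-Conditions)** *For every prenex first-order sentence $A$ of length $L$ with $n\ge1$ quantifiers, there are a choice-condition with $n(n+1)/2$ symbols and a formula, free of quantifiers and epsilons, that is equivalent to $A$ under every solution. Their total length is $O(n^4L)$. They use equality only if $A$ does.*

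# 5 Lower Bounds

## 5.1 Linear Choice-Conditions

Solving the entries of a choice-condition one after the other may cost one Turing jump per entry. In the linear case we can do much better, by making the early choices with the later ones in mind.

**Theorem 5.1 (Three Jumps Suffice)** *In a structure on $\mathbf N$ whose functions and relations are computable in $X$, every linear choice-condition has a solution computable in $X'''$, regardless of the number of its entries. The oracle machine depends only on the choice-condition and on the programs for the structure.*

Two occurrences per body are already too many. Indeed, the entries

$$f(z)=\varepsilon y.\,(g(z,y)=0),\qquad g'(z)=\varepsilon u.\,\bigl(u=0\Leftrightarrow g(z,f(z))\neq0\bigr)$$

force $g'(z)=0\Leftrightarrow\forall y.\,g(z,y)\neq0$. Iterating this climbs the arithmetical hierarchy.

**Proof of Theorem 5.1**

A *site* is a pair $p=(i,\bar a)$, where $\bar a$ is an argument tuple for $f_i$. Its *rank* is $i$. We add a site $o$ of rank 0. The *points* of a site $p$ are the pairs $(p,b)$ with $b\in\mathbf N$. For $p=(i,\bar a)$, we draw the following arrows to $(p,b)$:

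- If $B_i$ contains no new symbol and $B_i(\bar a,b)$ is true, we draw an arrow from $(o,0)$.
- If $B_i$ contains $f_j(\bar t)$, let $\bar d$ be the value of $\bar t$ at $(\bar a,b)$. We draw an arrow from $((j,\bar d),c)$ for each $c$ such that $B_i(\bar a,b)$ is true when that occurrence is given the value $c$.

By linearity this is well defined and computable in $X$. Arrows strictly increase rank.

A solution amounts to choosing one point of each site, with $(o,0)$ chosen for $o$, such that the following holds for every site $p$:

> $(\ast)$ If an arrow leads from a chosen point to some point of $p$, then an arrow leads from a chosen point to the chosen point of $p$.

A *state* consists of finitely many *decided* sites, each with a chosen point, and a set $E$ of decided sites. We will keep all arrows from chosen points away from the sites in $E$.

A path of at least one arrow is *open* if all its points, except possibly the first and the last, belong to undecided sites. A point *threatens* a set of sites if an open path leads from it to a point of one of these sites. Deciding more sites never creates an open path. We maintain three invariants:

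1. The chosen point of each decided site outside $E\cup\{o\}$ receives an arrow from a chosen point.
2. No chosen point threatens $E$.
3. Every undecided site has a point that does not threaten $E$.

Initially only $o$ is decided, and $E=\emptyset$.

<u>Claim:</u> For each undecided site $p$, we can extend the state so that $p$ is decided, the invariants hold, and no site of higher rank than $p$ is newly decided.

<u>Proof of Claim:</u> We use induction on the rank of $p$.

*Case 1: Some chosen point threatens $\{p\}$.* Take an open path witnessing this. Its points after the first belong to distinct undecided sites. None of them threatens $E$, for otherwise the first point would, contrary to (2). Choose all these points and leave $E$ unchanged. The invariants are preserved.

*Case 2: Case 1 fails, and every undecided site has a point that does not threaten $E\cup\{p\}$.* Choose such a point for $p$, and add $p$ to $E$. Again the invariants are preserved.

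*Case 3: Otherwise.* Then there is an undecided site $q$ all of whose points threaten $E\cup\{p\}$. By (3), one of them threatens $\{p\}$, so $q$ has lower rank than $p$. Decide $q$ by the induction hypothesis, and let $(q,c)$ be its chosen point.

Before this extension, an open path led from $(q,c)$ to $E\cup\{p\}$. Its inner points have higher rank than $q$, so it is still open. By (2) for the extended state, it does not end in $E$. Hence it ends in $p$, which is still undecided, and Case 1 now applies. <u>Q.e.d. (Claim)</u>

Threatening is $\Sigma^0_1$ in $X$, uniformly in the finite state. So the case distinction requires only $\Sigma^0_3$ questions relative to $X$. The oracle $X'''$ can answer these and can search for the required paths, points and sites.

Apply the Claim to all sites in turn, skipping those already decided. A site that never enters $E$ satisfies $(\ast)$ by (1), or trivially if it is $o$. A site in $E$ never receives an arrow from a chosen point, by (2), because a single arrow is an open path. **Q.e.d. (Theorem 5.1)**

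## 5.2 Epsilons and Alternations

By (W), the body of a matrix has room for at most one matrix of at least half its weight. So the matrices of a formula split into logarithmically many linear choice-conditions.

**Theorem 5.2 (Simple Choices)** *Let $F$ be quantifier-free with fewer than $2^k$ epsilons. Every structure on $\mathbf N$ that is computable in $X$ has a choice under which $F$ defines a relation computable in $X^{(3k)}$. The oracle machine depends only on $F$ and on the programs for the structure.*

A $\Sigma^0_n$-complete set is computable in $\emptyset^{(3k)}$ only if $n\le3k$. For a formula with $m\ge1$ epsilons, we take $k=\lfloor\log_2m\rfloor+1$ and get:

**Corollary 5.3 (Arithmetic)** *If a first-order formula defines a $\Sigma^0_n$-complete set, $n\ge1$, in a computable structure on $\mathbf N$, then every translation over that single structure has at least $2^{n/3-1}$ epsilons.*

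This applies to the alternating formula $\exists x_1.\,\forall x_2.\ldots Qx_n.\,\mathsf P(z,x_1,\dots,x_n)$ for a suitable computable $\mathsf P$. Over the same structure, Theorem 4.4 gives an extensional translation of length $O(n)$.

There is also a bound for each individual formula. For a theory $T$ and a first-order formula $A$, we use two measures:

- $\mathrm{alt}_T(A)$ is the least number of quantifier blocks in a prenex first-order formula that is $T$-equivalent to $A$ and has no further free variables.
- $\mathrm{eps}_T(A)$ is the least number of epsilons in a translation of $A$ over the models of $T$.

We say that $T$ *has projections* if it proves $\forall x,y.\,\exists v.\,(\pi_1(v)=x\wedge\pi_2(v)=y)$ for some function symbols $\pi_1,\pi_2$.

**Theorem 5.4 (Epsilons Measure Alternation)** *Let $T$ be a first-order theory in a countable language, without finite models. For every first-order formula $A$:*

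1. $\mathrm{alt}_T(A)\le3\log_2(\mathrm{eps}_T(A)+1)+4$.
2. *If $T$ has projections, then* $\log_2(\mathrm{eps}_T(A)+1)\le\mathrm{alt}_T(A)+2$.

## 5.3 Two Bounds That Survive Extensionality

The linear bound of Theorem 4.4 needs both the third element and equality.

**Proposition 5.5** *Let $\mathsf P$ be the only non-logical symbol.*

1. *For every prefix, each extensional translation of $Q_1x_1.\ldots Q_nx_n.\,\mathsf P(x_1,\dots,x_n)$ over the two-element structures has at least $2^n$ occurrences of $\mathsf P$.*
2. *Each equality-free extensional translation of $\exists x_1.\ldots\exists x_n.\,\mathsf P(x_1,\dots,x_n)$ over the structures with $n+1$ elements has at least $n!$ occurrences of $\mathsf P$.*

# 6 Summary and Discussion

## 6.1 The Cost of $n$ Quantifiers

For $n$ quantifiers in front of a single atom, the worst-case length is bounded as follows. In the second row, the atom has one additional free variable.

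| Means | Structures | Lower bound | Upper bound |
|---|---|---|---|
| $\varepsilon$, equality | all | $2^n$ | $2^{O(n\log n)}$ |
| $\varepsilon$, equality | infinite | $2^{n/3-1}$ | $2^{O(n\log n)}$ |
| extensional $\varepsilon$, equality | all | $2^n$ | $O(2^nn)$ |
| extensional $\varepsilon$, equality | at least 3 elements | $n$ | $O(n)$ |
| $\varepsilon$, no equality | all | $n!$ | doubly exponential |
| choice-conditions | all | $n$ | $O(n^5)$ |

## 6.2 What Does This Mean for Wirth's Framework?

Wirth's preference for choice-conditions can now be justified by a theorem. With equality, the explosion of his example is largely a defect of the standard translation. Yet no translation into $\varepsilon$-terms over all structures comes within a polynomial of the length that choice-conditions achieve.

The results also bear on his discussion of (E2). On infinite structures, that axiom decides whether quantifier elimination has linear or at least exponential cost. Our linear translation uses only a small part of it, namely that all terms with an unsatisfiable scope have the same value.

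## 6.3 What Remains Open?

We have not closed the gap between $2^n$ and $2^{O(n\log n)}$ in the first row. We do not know whether the double exponential is avoidable without equality, nor the optimal factor in place of 3 in Theorem 5.4. Our upper bounds are asymptotic, and we claim no saving for four quantifiers. Finally, we measure formulas and say nothing about the length of their proofs.

# 7 Conclusion

Hilbert's $\varepsilon$ with equality eliminates quantifiers far more economically than its textbook definition suggests. An exponential cost remains, because a non-extensional $\varepsilon$ is free to return anything when it fails. Over countable theories with projections and without finite models, the logarithm of the number of epsilons a formula needs is, up to constants, the number of quantifier blocks it needs.

# A Related Work in the Literature

The closest earlier work measures the standard translation: [Wirth, 2024, § 4.7], and [Mathias, 2002], which computes the length of Bourbaki's term for the number 1. Bourbaki's operator is extensional, so Theorem 4.4 applies to it.

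[Blass & Gurevich, 2000] and [Otto, 2000] study the expressive power of choice operators. [Moser & Zach, 2006] and [Baaz & Lolić, 2024] study the complexity of proofs in the $\varepsilon$-calculus.

Using equality to avoid repeated subformulas goes back to [Ferrante & Rackoff, 1979] and Solovay; see [Buss & Johnson, 2010]. Those constructions add quantifiers, so they cannot be used directly here.

In arithmetic, it is a familiar device to reserve 0 for failure of the least-number operator and to shift witnesses by one. Theorem 4.4 is a version of this device for pure logic. Proposition 4.5 is ordinary term sharing, carried out within choice-conditions. Contracting a quantifier block by projections is already recommended in [Wirth, 2024, § 4.7].

The proof of Theorem 5.1 is modelled on that of the low basis theorem [Jockusch & Soare, 1972]: one prevents an existential event whenever enough options remain. The adversary in the proof of Proposition 5.5(1) is the standard one for AND–OR trees.

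# Proofs

**Proof of Lemma 4.1**

When $u$ has the value of $x$, the formula $K\{x\mapsto u\}$ has the truth value of $K$. If $K$ is true, the solutions of the scope are therefore the witnesses of $G$ different from $x$, and there is one. If $K$ is false, the only solution is $x$. In both cases the $\varepsilon$-term denotes a solution. **Q.e.d. (Lemma 4.1)**

**Proof of Theorem 4.3**

Let $A$ be as in Definition 4.2, with length $L$ and quantifier depth $n$.

<u>Claim 1:</u> In structures with at least three elements, $B^\circ\Leftrightarrow B$ and $\langle B\rangle^x_\sigma\Leftrightarrow B\sigma$ hold under all choices and valuations.

<u>Proof of Claim 1:</u> We follow the recursion. Only the case $\exists y.\,B$ needs an argument.

By the induction hypothesis, $\varepsilon y.\,B^\circ$ denotes a witness of $B$ if there is one, and $\langle B\rangle^y_\emptyset$ is equivalent to $B$. The substitution lemma gives $(\exists y.\,B)^\circ\Leftrightarrow\exists y.\,B$.

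Now fix values of $x$ and $a$. As $b$ ranges over the elements different from $x$, the term $\mathsf{sel}_x(a,b)$ takes exactly the values $x$ and $a$. Indeed, if $a\neq x$, then $b=a$ gives $x$ and a third element gives $a$. If $a=x$, every $b$ gives this common value. So the induction hypothesis yields

$$K_2\ \Leftrightarrow\ \exists b.\,\bigl(b\neq x\wedge\langle B\rangle^x_{\sigma'}\bigr).$$

By Lemma 4.1, the inner $\mathsf E_x$-formula is equivalent to $K_2$.

As $a$ ranges over the elements different from $x$, the sets $\{x,a\}$ cover the universe. Hence $K_1\Leftrightarrow\exists a.\,(a\neq x\wedge K_2)$. By Lemma 4.1 again, the outer $\mathsf E_x$-formula is equivalent to $K_1$, and thus to $(\exists y.\,B)\sigma$. <u>Q.e.d. (Claim 1)</u>

Let $S_j$ and $d_j$ be the maximal length and the maximal $\varepsilon$-depth of $B^\circ$, taken over the subformulas $B$ of quantifier depth at most $j$. Then $1\le S_0\le L$ and $d_0=0$.

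<u>Claim 2:</u> There is an absolute constant $c_1$ such that the following holds if $B$ has quantifier depth at most $j$. The formula $\langle B\rangle^x_\sigma$ has length at most $c_1|B|S_j$ and $\varepsilon$-depth at most $2j+1+d_j$. It has at most $6|B|$ free occurrences of $x$, each below at most $2j+1$ epsilons.

<u>Proof of Claim 2:</u> Unfold the recursion for $\langle\cdot\rangle^x$, leaving the formulas $K_1,K_2$ as they are.

Each variable occurrence in an atom of $B$ becomes a term of bounded length and $\varepsilon$-depth at most 1, containing $x$ at most once.

Each quantifier of $B$ contributes two nested epsilons, six free occurrences of $x$, boundedly many other nodes, and the formulas $K_1\{x\mapsto a\}$ and $K_2\{x\mapsto b\}$. These two formulas contain no free $x$. They arise from three translations of subformulas of $B$ by replacing variables with terms of bounded length and $\varepsilon$-depth at most 1. So they have length $O(S_j)$ and $\varepsilon$-depth at most $d_j+1$.

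Summing over the nodes of $B$ gives the bounds on length and occurrences. A branch of $B$ meets at most $j$ quantifiers, which gives the bounds on depth. <u>Q.e.d. (Claim 2)</u>

For such $B$ we obtain, with an absolute constant $c_2\ge1$,

$$|(\exists y.\,B)^\circ|\ \le\ c_1|B|S_j+6|B|(S_j+1)\ \le\ c_2|B|S_j .$$

The $\varepsilon$-depth of this formula is at most $(2j+1)+(d_j+1)$. A subformula of quantifier depth at most $j+1$ is a propositional combination of disjoint atoms and formulas of this kind. Hence $S_{j+1}\le c_2LS_j$ and $d_{j+1}\le d_j+2j+2$. So $S_n\le L(c_2L)^n$ and $d_n\le n(n+1)$.

For the small structures, set

$$e_0:=\varepsilon u.\,(u=u),\qquad e_1:=\varepsilon u.\,(u\neq e_0),\qquad e_2:=\varepsilon u.\,(u\neq e_0\wedge u\neq e_1).$$

The formula $H:=(e_2\neq e_0\wedge e_2\neq e_1)$ has $\varepsilon$-depth 3. It holds exactly if there are at least three elements, and otherwise the universe is $\{e_0,e_1\}$.

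Obtain $A^\flat$ from $A$ by replacing each $\exists y.\,B$, from the inside out, with $B\{y\mapsto e_0\}\vee B\{y\mapsto e_1\}$. It has length $O(2^nL)$ and $\varepsilon$-depth at most 2. Then $(H\wedge A^\circ)\vee(\neg H\wedge A^\flat)$ is a translation within the stated bounds. **Q.e.d. (Theorem 4.3)**

**Proof of Theorem 4.4**

Let $e:=\varepsilon u.\,(u\neq u)$. Under an extensional choice, every $\varepsilon$-term whose scope has no solution denotes $e$. Hence

$$\exists u.\,(u\neq e\wedge G)\quad\Leftrightarrow\quad e\neq\varepsilon u.\,(u\neq e\wedge G).$$

Let $(\cdot)^*$ fix atoms and commute with the connectives, and set

$$(\exists y.\,B)^*\ :=\ \Bigl(e\neq\varepsilon a.\,\bigl(a\neq e\ \wedge\ e\neq\varepsilon b.\,(b\neq e\wedge B^*\{y\mapsto\mathsf{sel}_e(a,b)\})\bigr)\Bigr)$$

with fresh $a,b$. Given three elements, $\mathsf{sel}_e(a,b)$ takes every value as $a$ and $b$ range over the elements different from $e$. So $A^*\Leftrightarrow A$ by induction.

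No subformula of $A$ is duplicated, and each variable occurrence of $A$ is replaced at most once, by a term of bounded length. Thus $|A^*|=O(L)$. For item 2, take $(H\wedge A^*)\vee(\neg H\wedge A^\flat)$. **Q.e.d. (Theorem 4.4)**

**Proof of Proposition 4.5**

Let $A=Q_1x_1.\ldots Q_nx_n.\,M$ and $A_k:=Q_{k+1}x_{k+1}.\ldots Q_nx_n.\,M$. For $0\le k<j\le n$, take a new $k$-ary symbol $f_{k,j}$. For $k\le j$, set

$$\tau_{k,j}:=\{\,x_i\mapsto f_{k,i}(x_1,\dots,x_k)\mid k<i\le j\,\},\qquad W_k:=M\tau_{k,n}.$$

The body of $f_{k,j}$ is $W_j\tau_{k,j-1}$, negated if $Q_j=\forall$. Its arguments are $x_1,\dots,x_k$, and the variable to be chosen is $x_j$. Listing the symbols by decreasing $k$, and for equal $k$ by increasing $j$, gives a choice-condition.

We show $W_k\Leftrightarrow A_k$ under every solution, by downward induction on $k$. For $k=n$ both sides are $M$. For $j>k$, the induction hypothesis makes the body of $f_{k,j}$ equivalent to $A_j\tau_{k,j-1}$, or to its negation if $Q_j=\forall$. Hence $A_{j-1}\tau_{k,j-1}\Leftrightarrow A_j\tau_{k,j}$. Chaining these equivalences for $j=k+1,\dots,n$ gives $A_k\Leftrightarrow W_k$.

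So $W_0$ is the required formula. Each of the $O(n^2)$ bodies arises from $M$ by substituting terms of length $O(n^2)$ for variables. **Q.e.d. (Proposition 4.5)**

**Proof of Theorem 5.2**

Consider the finitely many matrices that occur in $F$ or, hereditarily, in the bodies of such matrices. Their weights are below $2^k$. Give $h$ the *level* $j\in\{1,\dots,k\}$ for which $2^{j-1}\le w(h)<2^j$.

Let $h$ have level $j$. By (W), all matrices in $B_h$ are lighter than $h$. At most one occurrence has level $j$, because two would have total weight at least $2^j$. Thus the matrices of level $j$, ordered by weight, form a linear choice-condition over the structure expanded by the matrices of lower levels.

Applying Theorem 5.1 to the levels in turn, we interpret all these matrices by functions computable in $X^{(3k)}$, with the stated uniformity. We complete the choice arbitrarily by recursion on weight. **Q.e.d. (Theorem 5.2)**

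**Proof of Theorem 5.4**

<u>(1):</u> We use two published results.

- [Vaught, 1974]: Let $r\ge1$, and let $Y$ be a $\mathbf\Sigma^0_r$ set of structures on $\mathbf N$ for a countable relational language. The structures that are carried into $Y$ by a non-meagre set of permutations of $\mathbf N$ are exactly the models on $\mathbf N$ of some $\Sigma_r$-sentence of $L_{\omega_1\omega}$.
- [Harrison-Trainor & Kretschmer, 2023, Theorem 1.1], going back to [Keisler, 1965]: If a first-order formula is equivalent to an infinitary $\Sigma_r$-formula in all models of a first-order theory, then it is equivalent in these models to a first-order formula with at most $r$ quantifier blocks.

Let $F$ be a translation of $A$ with $m=\mathrm{eps}_T(A)$ epsilons. If $m=0$, then $\mathrm{alt}_T(A)=0$. Otherwise set $k:=\lfloor\log_2m\rfloor+1$.

Treat the free variables as new constants. Code a structure on $\mathbf N$ by its atomic diagram $X$, with functions and constants given by their graphs. Fixed programs compute the structure from $X$. By Theorem 5.2, a single machine with oracle $X^{(3k)}$ computes the truth value of $F$ under some choice. In a model of $T$, this is the truth value of $A$.

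The set $Y$ of diagrams accepted by this machine is $\mathbf\Sigma^0_{3k+1}$. For a model of $T$ on $\mathbf N$, all permuted copies lie in $Y$ if $A$ holds, and none does otherwise. Vaught's theorem therefore gives an infinitary $\Sigma_{3k+1}$-sentence that agrees with $A$ in all countably infinite models of $T$. As $T$ has no finite models, they agree in all its models, by the downward Löwenheim–Skolem theorem for $L_{\omega_1\omega}$.

The second result now gives a first-order equivalent with at most $3k+1$ blocks. Reading graph atoms as equations, and the new constants as variables, adds no quantifier. So $\mathrm{alt}_T(A)\le3k+1\le3\log_2m+4$.

<u>(2):</u> Take a prenex equivalent with $a=\mathrm{alt}_T(A)$ blocks, and contract each block to one quantifier by means of the projections. Let $(\cdot)'$ fix atoms and commute with the connectives. With $e_0=\varepsilon u.\,(u=u)$ and a fresh $v$, set

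$$(\exists y.\,B)'\ :=\ \Bigl(e_0=\pi_2\Bigl(\varepsilon v.\,\bigl(\pi_1(v)=\varepsilon y.\,B'\ \wedge\ (\pi_2(v)=e_0\Leftrightarrow B'\{y\mapsto\pi_1(v)\})\bigr)\Bigr)\Bigr).$$

The scope of $\varepsilon v$ always has a solution, because all pairs are represented and some element differs from $e_0$. So the formula holds exactly if $B'$ holds of $\varepsilon y.\,B'$. By induction we obtain a translation.

Each quantifier turns $m$ epsilons into $2m+4$. The total is therefore $2^{a+2}-4$. **Q.e.d. (Theorem 5.4)**

**Proof of Proposition 5.5**

<u>(1):</u> On $\{0,1\}$, let $\varepsilon$ return 1 if 1 is a solution, and 0 otherwise. This is an extensional choice. The value of $\varepsilon y.\,B$ is just the truth value of $B$ at $y=1$. Thus a translation $F$ can be evaluated with one query to the table of $\mathsf P$ for each occurrence of $\mathsf P$.

The quantified sentence is a binary $\wedge$/$\vee$-tree whose $2^n$ leaves are the distinct entries of this table. While the tree has at least two leaves, answer each new query with the neutral element of the connective above the queried leaf. What remains is such a tree on the other leaves.

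After fewer than $2^n$ queries, the remaining tree is not constant. So if $F$ had fewer than $2^n$ occurrences of $\mathsf P$, two tables would give the same value to $F$ and different values to the sentence.

<u>(2):</u> On $\{0,\dots,n\}$, let $\mathsf P$ hold only of $(1,\dots,n)$. Let $\varepsilon$ return the least solution, and 0 if there is none.

<u>Claim:</u> If an equality-free atom $\mathsf P(t_1,\dots,t_n)$ is true under a valuation whose range omits at least $k$ of the elements $1,\dots,n$, then it has at least $k!$ occurrences of $\mathsf P$.

<u>Proof of Claim:</u> We use induction on $k$; the case $k=0$ is trivial. For each omitted $i$, the term $t_i$ has the value $i$, so it is a term $\varepsilon y.\,B$. Then $B$ is true at $y=i$ and false at $y=0$. As $B$ is a propositional combination of $\mathsf P$-atoms, one of these is true under one of the two modified valuations. That valuation omits at least $k-1$ elements. Hence at least $k$ arguments contain at least $(k-1)!$ occurrences each. <u>Q.e.d. (Claim)</u>

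A translation is a propositional combination of $\mathsf P$-atoms. It is false when they are all false, as the structure with empty $\mathsf P$ shows. In our structure it is true, so one of its atoms is true. Apply the Claim with the valuation that is constantly 0 and with $k=n$. **Q.e.d. (Proposition 5.5)**

# References

[Baaz & Lolić, 2024] Matthias Baaz and Anela Lolić. Epsilon calculus provides shorter cut-free proofs. arXiv:2401.09183.

[Blass & Gurevich, 2000] Andreas Blass and Yuri Gurevich. The logic of choice. *J. Symbolic Logic*, 65:1264–1310.

[Buss & Johnson, 2010] Samuel R. Buss and Alan S. Johnson. The quantifier complexity of polynomial-size iterated definitions in first-order logic. *Math. Logic Quart.*, 56.

[Ferrante & Rackoff, 1979] Jeanne Ferrante and Charles W. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, Springer.

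[Harrison-Trainor & Kretschmer, 2023] Matthew Harrison-Trainor and Miles Kretschmer. Infinitary logic has no expressive efficiency over finitary logic. *J. Symbolic Logic*; arXiv:2209.05615.

[Hilbert & Bernays, 1939] David Hilbert and Paul Bernays. *Grundlagen der Mathematik*, Vol. II. Springer.

[Jockusch & Soare, 1972] Carl G. Jockusch and Robert I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.*, 173:33–56.

[Keisler, 1965] H. Jerome Keisler. Finite approximations of infinitely long formulas. In *The Theory of Models*, North-Holland, 158–169.

[Mathias, 2002] A. R. D. Mathias. A term of length 4,523,659,424,929. *Synthese*, 133:75–86.

[Moser & Zach, 2006] Georg Moser and Richard Zach. The epsilon calculus and Herbrand complexity. *Studia Logica*, 82:133–155.

[Otto, 2000] Martin Otto. Epsilon-logic is more expressive than first-order logic over finite structures. *J. Symbolic Logic*, 65:1749–1757.

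[Vaught, 1974] Robert Vaught. Invariant sets in topology and logic. *Fund. Math.*, 82:269–294.

[Wirth, 2016] Claus-Peter Wirth. The explicit definition of quantifiers via Hilbert's $\varepsilon$ is confluent and terminating. arXiv:1611.06389.

[Wirth, 2024] Claus-Peter Wirth. A simplified and improved free-variable framework for Hilbert's epsilon as an operator of indefinite committed choice. arXiv:1104.2444, edition of 2024 (first edition 2011).

[Zach, 2017] Richard Zach. Semantics and proof theory of the epsilon calculus. arXiv:1610.06289.
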